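# Power savings for the smallest singular value of square submatrices of matrices with at least four extra rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real matrices of size $n+k$ by $n$ whose rows have length at most one, with $k$ fixed and $n\to\infty$. For every $k\ge4$ we show that some $n$ by $n$ submatrix has smallest singular value $O(n^{-29/18}(\log n)^{1/3})$, which improves the rate $n^{-3/2}$ by a power of $n$. For every $\varepsilon>0$, the rate becomes $O(n^{-5/2+\varepsilon})$ when $k$ is large enough in terms of $\varepsilon$. In geometric terms, among $N$ points in the unit ball of $\mathbb R^d$ with $d\ge3$, one lies within $O(N^{-10/9}(\log N)^{1/3})$ of the affine hull of $d$ others, and within $O(N^{-2+\varepsilon})$ if $d$ is large enough in terms of $\varepsilon$. No convexity or spacing assumption is made. The case $k=3$, which is the planar case, is not settled here.

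*Keywords:* Singular values; submatrices; duality; Motzkin–Schmidt problem.

*AMS Subject Classification:* 15A18, 52C10, 42C15

## 1. Introduction

When some measurements of a signal are lost, the stability of the reconstruction depends on the smallest singular value of the remaining rows of the measurement matrix. The same quantity enters the stability analysis of phase retrieval (see, for instance, [1]). For a matrix $A$ and a set $S$ of row indices, let $A_S$ be the corresponding submatrix, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Put
$$\tau_k(n)=\sup_A\ \min_{|S|=n}\sigma_n(A_S),$$
where $A$ runs over the real matrices of size $n+k$ by $n$ whose rows have length at most $1$.

There is a companion problem in combinatorial geometry. Given $N$ points in the unit ball of $\mathbb R^d$, take the least distance from one of them to the affine hull of $d$ others. Let $D_d(N)$ be the supremum of this distance over all choices of the points.

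Liu and Wang [8] gave the bounds $\tau_1(n)\le n^{-1/2}$ and $\tau_2(n)=O(n^{-3/2})$, and used a duality to relate the case $k=3$ to the planar distance problem. They proved that the planar distance is $O(N^{-1})$ in general and $O(N^{-2})$ for points in convex position. They also conjectured that $D_2(N)=O(N^{-1-c})$ for some $c>0$ [8, Conjecture 4.12].

The weaker assertion $D_2(N)=o(N^{-1})$ is the Motzkin–Schmidt conjecture. Beck [2] proved it for sets with one point in each cell of a square grid, and a recent proof for all sets, due to Special, is reported in [3]. In the other direction, Bhowmick and Gottwald [3] showed that $D_2(N)\ge N^{-3/2-o(1)}$. Hence the convexity assumption of [8] cannot be removed in the plane.

Power savings are known for Heilbronn's problem, both for areas [5] and for volumes in higher dimensions [4, 9]. They do not give power savings for $D_d(N)$, because a simplex of small volume can be moderately thin in several directions without being very thin in any. To our knowledge, no exponent better than $1$ for $D_d(N)$, or better than $3/2$ for $\tau_k(n)$, has appeared in the literature for any fixed $d$ or $k$.

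Our first contribution is such an exponent for every $k\ge4$. With
$$\gamma_k=\frac43-\frac{2}{3(\lfloor k/2\rfloor+1)},\tag{1.1}$$
Theorem 4.2 states that
$$\tau_k(n)=O_k\big(n^{-1/2-\gamma_k}(\log n)^{1/3}\big),\qquad D_{k-1}(N)=O_k\big(N^{-\gamma_k}(\log N)^{1/3}\big).\tag{1.2}$$
For example, $\gamma_4=10/9$, $\gamma_6=7/6$ and $\gamma_8=6/5$. Thus the analogue of the conjecture of Liu and Wang holds in every dimension $d\ge3$.

Our second contribution is that, in high dimensions, arbitrary point sets nearly attain the rate obtained in [8] for convex position. By Theorem 5.4, for every $\varepsilon>0$ and every fixed $k\ge k_0(\varepsilon)$,
$$\tau_k(n)=O\big(n^{-5/2+\varepsilon}\big),\qquad D_{k-1}(N)=O\big(N^{-2+\varepsilon}\big).\tag{1.3}$$
For $k\ge k_0(\varepsilon,m)$, the first bound even holds for the $m$ smallest singular values of a single submatrix. When $\varepsilon<1/2$, both bounds in (1.3) are false for $k=3$ (Remark 3.3), so they are stronger than any possible planar estimate. Our $k_0$ is of tower type. We do not claim that the exponents are sharp, and we do not prove the planar conjecture.

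The remaining sections are arranged as follows. Section 2 contains lemmas on the distance from a vector to the span of others. Section 3 reduces both problems to such distances. We prove (1.2) in Sec. 4 and (1.3) in Sec. 5.

## 2. Some Lemmas on the Heights of Vectors

We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on the fixed dimensions involved (never on $n$ or $N$) and, in Sec. 5, on $\varepsilon$. We always take $n$ and $N$ sufficiently large in terms of these parameters.

A *configuration* is a finite family $V=(v_i)_{i\in I}$ of vectors of length at most $1$ in a Euclidean space. Its *dimension* $\dim V$ is the dimension of that space, and its *size* is $|I|$. It is *generic* if any $\dim V$ or fewer of its vectors are linearly independent. For $i\in S\subseteq I$, define the *heights*
$$h(i,S)=\operatorname{dist}\big(v_i,\operatorname{span}\{v_l:l\in S\setminus\{i\}\}\big),\qquad h(S)=\min_{i\in S}h(i,S),$$
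and put
$$\delta(V)=\min\{h(S):1\le|S|\le\dim V\}.$$
Heights are at most $1$ and do not increase when $S$ is enlarged. Also, $\delta(V)>0$ exactly when $V$ is generic. Directly from the definition, for all real $c_l$ and all $i\in S$,
$$|c_i|\,h(i,S)\le\Big\|\sum_{l\in S}c_lv_l\Big\|.\tag{2.1}$$

Suppose that $V$ is generic and $|T|<\dim V$. We denote by $V/T$ the configuration obtained by projecting the vectors $v_i$, $i\notin T$, onto the orthogonal complement of $\operatorname{span}\{v_l:l\in T\}$. Zakharov [9] used this operation for volumes.

**Lemma 2.1.** *The configuration $V/T$ is generic of dimension $\dim V-|T|$, and*
$$h_{V/T}(i,S)=h_V(i,S\cup T)\qquad(i\in S\subseteq I\setminus T).\tag{2.2}$$
*In particular, $\delta(V/T)\ge\delta(V)$.*

**Proof.** Both sides of (2.2) equal the minimum of $\|v_i-w\|$ over $w\in\operatorname{span}\{v_l:l\in(S\setminus\{i\})\cup T\}$. The other assertions follow. $\square$

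The next lemma is a weighted real version of the sphere-packing argument for codes [6].

**Lemma 2.2.** *Let $V$ be a generic configuration of dimension $p$, and let $1\le j\le p$ and $0<\eta\le1$. There is a symmetric relation $\sim$ on the $j$-element subsets of $I$ with the following properties.*

(a) *If $U\sim U'$ and $i\in U\setminus U'$, then $h(i,U\cup U')\lesssim\eta\,h(i,U)$.*

(b) *For all weights $W(U)\ge0$,*
$$\sum_{U\sim U'}W(U)W(U')\gtrsim\eta^{p-j}\Big(\sum_UW(U)\Big)^2.$$
*The sum on the left is over ordered pairs and includes the pairs $U=U'$.*

**Proof.** Let $E_U$ be the $j$-dimensional span of the vectors indexed by $U$. Let $K_U$ consist of the points of the unit ball of $E_U$ at distance at least $a$ from each of the $j$ hyperplanes $E_{U\setminus\{i\}}$ of $E_U$. We choose $a=a(j)>0$ so small that $K_U$ has at least half the volume of that ball.

Tile the ambient space by cubes of side $\eta$. At most $C\eta^{-p}$ of them meet the unit ball. Each cube meets $E_U$ in a set of diameter at most $\sqrt p\,\eta$, and hence of $j$-dimensional volume $\lesssim\eta^j$. Thus $K_U$ meets at least $q=\lceil c\eta^{-j}\rceil$ cubes, for a constant $c>0$. Assign exactly $q$ of these cubes to $U$, and write $U\sim U'$ if some cube is assigned to both sets.

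If $U\sim U'$, there are $w\in K_U$ and $w'\in K_{U'}$ with $\|w-w'\|\le\sqrt p\,\eta$. Write $w=\sum_{l\in U}c_lv_l$. For $i\in U$ we have
$$|c_i|\,h(i,U)=\operatorname{dist}(w,E_{U\setminus\{i\}})\ge a.$$
If $i\notin U'$, then $w-w'$ is a combination of the vectors indexed by $U\cup U'$ in which $v_i$ has coefficient $c_i$. By (2.1), $h(i,U\cup U')\le a^{-1}\sqrt p\,\eta\,h(i,U)$. This proves (a).

For a cube $Q$, let $f(Q)$ be the total weight of the sets to which $Q$ is assigned. Two sets share at most $q$ cubes, so the Cauchy–Schwarz inequality gives
$$q\sum_{U\sim U'}W(U)W(U')\ge\sum_Qf(Q)^2\gtrsim\eta^p\Big(q\sum_UW(U)\Big)^2.$$
Dividing by $q$ proves (b). $\square$

**Lemma 2.3.** *Let $j\ge1$. A generic configuration of dimension $2j+2$ and size $N$ has a set $S$ with $|S|=2j$ and $h(S)\lesssim N^{-j/(j+2)}$.*

**Proof.** Apply Lemma 2.2 with $W\equiv1$ and $\eta=C_0N^{-j/(j+2)}$. If the constant $C_0$ is large enough, then (b) gives more than $\binom Nj$ related pairs. Hence $U\sim U'$ for some $U\ne U'$. By (a), $h(U\cup U')\lesssim\eta$. Enlarge $U\cup U'$ to a set of $2j$ elements. $\square$

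## 3. Duality for Matrices with $k$ Extra Rows

The passage to the kernel in the next lemma is the duality of [8, Sec. 3]. We prove it in the form that we need, with the factor $N^{-1/2}$ and for several singular values.

**Lemma 3.1.** *Let $N=n+k\ge4k^2$, $1\le m\le k$ and $0<s\le1$. Suppose that every generic configuration of dimension $k$ and size $\lceil N/2\rceil$ has $k$ vectors within distance $s$ of a linear subspace of codimension $m$. Then every real matrix $A$ of size $N$ by $n$ with rows of length at most $1$ has a set $S$ of $n$ rows with*
$$\sigma_{n-m+1}(A_S)\le2k^{3/2}N^{-1/2}s.$$

**Proof.** Generic configurations are dense and the Grassmannian is compact, so the hypothesis extends to all configurations of this dimension and size.

Let $B$ be a matrix of size $N$ by $k$ whose columns are orthonormal vectors in $\ker A^{\mathsf T}$. Its rows satisfy $\sum_i\|b_i\|^2=k$, so at least $\lceil N/2\rceil$ of them have length at most $\sqrt{2k/N}$. Rescale these rows and apply the hypothesis. We obtain a set $T$ of $k$ indices and an $m$-dimensional subspace $H\subseteq\mathbb R^k$ such that
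$$|\langle b_i,t\rangle|\le s'\|t\|\qquad(i\in T,\ t\in H),\qquad s'=s\sqrt{2k/N}.$$
Let $S$ be the complement of $T$. For $t\in H$, put $z=Bt$. Since $A^{\mathsf T}z=0$ and $\|z\|=\|t\|$, we have
$$\|A_S^{\mathsf T}z_S\|=\|A_T^{\mathsf T}z_T\|\le ks'\|t\|,\qquad\|z_S\|^2\ge(1-ks'^2)\|t\|^2\ge\tfrac12\|t\|^2.$$
The vectors $z_S$ therefore form an $m$-dimensional space on which $A_S^{\mathsf T}$ has norm at most $\sqrt2\,ks'$. The min-max principle completes the proof. $\square$

**Lemma 3.2.** *Let $P_1,\dots,P_N$ lie in the unit ball of $\mathbb R^d$, and put $v_i=(1,P_i)/\sqrt2\in\mathbb R^{d+1}$. If $i\in S$ and $|S|\ge2$, then*
$$\operatorname{dist}\big(P_i,\operatorname{aff}\{P_l:l\in S\setminus\{i\}\}\big)\le2h(i,S).$$

**Proof.** Choose coefficients such that $(1,P_i)-\sum_{l\in S\setminus\{i\}}c_l(1,P_l)=(t,w)$ has length $\sqrt2\,h(i,S)$. Adding $t$ to one coefficient $c_l$ makes the coefficients sum to $1$. The distance from $P_i$ to the resulting affine combination is $\|w-tP_l\|\le\|w\|+|t|\le2h(i,S)$. $\square$

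**Remark 3.3.** The duality also gives lower bounds. Let $V$ be generic of dimension $k$ and size $N=n+k$. Let the columns of $A$ be an orthonormal basis of $\{y\in\mathbb R^N:\sum y_iv_i=0\}$. The rows of $A$ have length at most $1$. For a unit vector $y$ in this space and a set $S$ of $n$ indices with complement $T$, (2.1) gives
$$\delta(V)\,k^{-1/2}\|y_T\|\le\Big\|\sum_{i\in T}y_iv_i\Big\|=\Big\|\sum_{i\in S}y_iv_i\Big\|\le\sqrt N\,\|y_S\|.$$
Since $\|y_S\|+\|y_T\|\ge1$, it follows that
$$\tau_k(n)\ge\frac{\delta(V)}{2\sqrt{kN}}.\tag{3.1}$$

By [3, Theorem 1.1], the unit square contains $N$ points such that every strip containing three of them has width at least $N^{-3/2-o(1)}$. Translate the square into the unit disk. Lemma 3.2 and (3.1) then give
$$D_2(N)\ge N^{-3/2-o(1)},\qquad\tau_3(n)\ge n^{-2-o(1)}.\tag{3.2}$$

## 4. Decay Rate for Matrices of Size $n+k$ by $n$ with $k\ge4$

We begin in dimension four, where one nearly parallel pair restricts all the other vectors. The proof takes differences twice. Repeated differencing is the idea of Karmarkar and Karp [7], and nearly parallel differences were used for volumes by Brass [4]. Here the given pair forces the first differences to be small in an additional coordinate, and this produces the saving.

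**Lemma 4.1.** *Let $V$ have dimension $4$ and size $N$, and let $0<\delta\le\delta(V)$. Let $x\ne y$ be two indices, and put $\rho=h(y,\{x,y\})$. Then*
$$\delta^3\lesssim\rho\,N^{-3}\log(2/\delta).\tag{4.1}$$

**Proof.** Choose orthonormal coordinates in which
$$v_x=(\|v_x\|,0,0,0),\qquad v_y=(a,\rho,0,0).$$
For any other index $z$, write $v_z=(z_1,z_2,z_3,z_4)$. The length of $(z_3,z_4)$ is $h(z,\{x,y,z\})\ge\delta$. After interchanging the last two coordinates if necessary, at least $(N-2)/2$ of these indices satisfy $|z_3|\le|z_4|$. For them $\delta/\sqrt2\le|z_4|\le1$, and we put
$$p_z=v_z/z_4=(a_z,b_z,t_z,1),\qquad|t_z|\le1,\quad|a_z|\le\sqrt2/\delta.$$

Order these indices by $t_z$, and pair the first with the second, the third with the fourth, and so on. The gaps $|t_z-t_{z'}|$ within the pairs sum to at most $2$. Put $w=20/N$. At most $N/10$ gaps exceed $w$, so at least $N/10$ disjoint pairs have gap at most $w$. For each of these pairs, choose the order of $z,z'$ so that
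$$u=p_z-p_{z'}=(\alpha,\beta,\zeta,0),\qquad0\le\alpha\le3/\delta,\quad|\zeta|\le w.$$

For a suitable real number $b$ we have
$$u-\frac\beta\rho\,v_y-b\,v_x=(0,0,\zeta,0).$$
The left side is a combination of four vectors of $V$. Apply (2.1) to the coefficient of $v_y$, and then to the coefficient of $v_z$, which has modulus at least $1$. This gives
$$|\beta|\le\Delta:=\rho w/\delta,\qquad\delta\le w.\tag{4.2}$$
Since $\rho\ge\delta$, we also have $\Delta\ge w\ge\delta$.

Divide the pairs into classes according to $\alpha$. One class is defined by $\alpha\le\delta/4$, and in it we put $u^*=u$. The others are defined by $M<\alpha\le2M$, where $M=2^l\delta/4$ and $l\ge0$, and in them we put $u^*=(2M/\alpha)u$. There are $O(\log(2/\delta))$ nonempty classes. In each case $u^*$ is $u$ multiplied by a number in $[1,2]$.

Take two pairs in the same class, with vectors $u^*$ and $\tilde u^*$. The difference $u^*-\tilde u^*$ is a combination of four distinct vectors of $V$ with coefficients of modulus at least $1$. By (2.1), its length is at least $\delta$. Its first coordinate has modulus at most $\delta/4$, and its last coordinate is zero.

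It follows that, within a class, the two middle coordinates of the vectors $u^*$ form a $\delta/2$-separated subset of $[-2\Delta,2\Delta]\times[-2w,2w]$. Since $\Delta,w\ge\delta$, a class has $O(\Delta w/\delta^2)$ members. Therefore
$$\frac N{10}\lesssim\frac{\Delta w}{\delta^2}\log\frac2\delta=\frac{400\,\rho}{N^2\delta^3}\log\frac2\delta,$$
which is (4.1). $\square$

**Theorem 4.2.** *Fix $k\ge4$, and let $\gamma_k$ be given by (1.1). For large $N$, every configuration $V$ of dimension $k$ and size $N$ satisfies*
$$\delta(V)\le C_kN^{-\gamma_k}(\log N)^{1/3}.\tag{4.3}$$
*Consequently, for large $n$ and $N$,*
$$\tau_k(n)\le C_kn^{-1/2-\gamma_k}(\log n)^{1/3},\qquad D_{k-1}(N)\le C_kN^{-\gamma_k}(\log N)^{1/3}.$$

**Proof.** We may assume that $\delta:=\delta(V)\ge N^{-2}$, and then $V$ is generic. Put $j=\lfloor k/2\rfloor-1\ge1$. If $k$ is odd, replace $V$ by $V/\{i\}$ for any index $i$. The dimension is now $2j+2$, and $\delta(V)\ge\delta$ still holds.

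Lemma 2.3 gives a set $S$ of $2j$ indices and $y\in S$ with $h(y,S)\lesssim N^{-j/(j+2)}$. Choose $x\in S\setminus\{y\}$ and put $T=S\setminus\{x,y\}$. By Lemma 2.1, the configuration $V/T$ has dimension $4$ and size at least $N-k$, and
$$\delta(V/T)\ge\delta,\qquad h_{V/T}(y,\{x,y\})=h(y,S).$$
Lemma 4.1 now gives $\delta^3\lesssim N^{-3-j/(j+2)}\log N$. Since $3\gamma_k=3+j/(j+2)$, this proves (4.3).

The minimum defining $\delta(V)$ is attained by a set of exactly $k$ vectors, and these lie within $\delta(V)$ of a hyperplane. Thus Lemma 3.1 with $m=1$ gives the bound for $\tau_k(n)$. Lemma 3.2 gives the bound for $D_{k-1}(N)$. $\square$

## 5. Decay Rate for Matrices of Size $n+k$ by $n$ with $k$ Large

The plan is to produce successively shorter vectors by projection. If a configuration has many short vectors and no much shorter one can be produced, then projecting along the short vectors hardly changes the heights of the others. We can therefore apply Lemma 2.2 in a small dimension, where it is efficient, and carry the conclusion back. Doing this for sets of doubling size leads to a contradiction.

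Fix $0<\varepsilon<1$, and put
$$\theta=\frac\varepsilon5,\qquad\kappa=\frac{\theta^2}3,\qquad\lambda=\frac{1+\theta}2,\qquad L=\Big\lceil\frac2\kappa\Big\rceil,\qquad K=2^LL+1.\tag{5.1}$$

**Lemma 5.1.** *Let $U$ and $Y$ be disjoint sets of indices. Suppose that $\|v_y\|\le\rho$ for all $y\in Y$, and that $h(U\cup Y)\ge\delta>0$. Then, for every $i\in U$,*
$$h(i,U)\le\Big(1+\frac{|Y|\rho}\delta\Big)h(i,U\cup Y).$$

**Proof.** Put $t=h(i,U\cup Y)$, and choose coefficients such that
$$\Big\|v_i-\sum_{l\in U\setminus\{i\}}c_lv_l-\sum_{y\in Y}c_yv_y\Big\|=t.$$
By (2.1), $|c_y|\le t/\delta$ for each $y\in Y$. Deleting the last sum therefore changes the vector by at most $|Y|\rho t/\delta$. $\square$

The following lemma is the main step. The set that it produces leaves $r$ dimensions unused, so the lemma can be applied again after projection.

**Lemma 5.2.** *Let $r\ge1$ be an integer, let $N$ be large in terms of $\varepsilon$ and $r$, and let $N^{-2+\varepsilon}\le\rho\le1$. Let $V$ be a generic configuration of dimension $p=Kr$ and of size between $N/2$ and $N$. If at least $p$ vectors of $V$ have length at most $\rho$, then there is a set $S$ with*
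$$1\le|S|\le p-r,\qquad h(S)\le\rho N^{-\kappa}.$$

**Proof.** Put $\delta=\rho N^{-\kappa}$, and suppose to the contrary that
$$h(S)>\delta\qquad\text{whenever }1\le|S|\le p-r.\tag{5.2}$$
Since $\kappa\le\theta$, we have $\delta\ge N^{-2+4\theta}$. Hence
$$\delta^{-\lambda}N^{2\lambda\theta}\le N^{\lambda(2-2\theta)}=N^{1-\theta^2}\le N.\tag{5.3}$$

Let $Y$ index $p$ vectors of length at most $\rho$, and let $X$ be the set of all other indices. For $U\subseteq X$ with $1\le|U|\le p-r$, and for $1\le j\le p-r$, define
$$W(U)=\prod_{i\in U}h(i,U)^{-\lambda},\qquad Z_j=\sum_{U\subseteq X,\ |U|=j}W(U).$$
All heights here are taken in $V$. We have $1\le W(U)\le\delta^{-\lambda|U|}$, so by (5.3),
$$N^j\lesssim Z_j\le N^{(2-\theta)j}.\tag{5.4}$$

The weight $W(U)$ does not decrease when $U$ is enlarged. Suppose that $2j\le p-r$ and $0\le z\le j$. A subset of $X$ of size $2j-z$ lies in $\gtrsim N^z$ subsets of size $2j$, and each of those has boundedly many subsets. Thus
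$$N^zZ_{2j-z}\lesssim Z_{2j}.\tag{5.5}$$

We claim that
$$Z_{2j}\gtrsim N^{\kappa j}Z_j^2\qquad\text{for }Lr\le j\le(p-r)/2.\tag{5.6}$$
Choose $Y_j\subseteq Y$ with $|Y_j|=p-2j-r$. The vectors of $V/Y_j$ indexed by $X$ form a generic configuration of dimension $2j+r$. Apply Lemma 2.2 to it with $\eta=N^{-\theta-\kappa}$ and with the weights $W$ defined above. Part (b) gives
$$\sum_{U\sim U'}W(U)W(U')\gtrsim N^{-(\theta+\kappa)(j+r)}Z_j^2.\tag{5.7}$$

We now bound the same sum from above. Let $U\sim U'$, and put $R=U\cup U'$ and $z=|U\cap U'|$. Since $|R\cup Y_j|\le p-r$, assumption (5.2) allows us to apply Lemma 5.1 to $R$ and $Y_j$. For $i\in U\setminus U'$, that lemma, followed by Lemma 2.2(a) and (2.2), gives
$$h(i,R)\lesssim N^\kappa h(i,R\cup Y_j)\lesssim N^\kappa\eta\,h(i,U\cup Y_j)\le N^{-\theta}h(i,U).$$
In the same way, $h(i,R)\lesssim N^{-\theta}h(i,U')$ for $i\in U'\setminus U$. For $i\in U\cap U'$ we use $h(i,U)\ge h(i,R)$ and $h(i,U')\ge\delta$. Raise these inequalities to the power $-\lambda$ and multiply them. With (5.3), we obtain
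$$W(U)W(U')\lesssim N^{-2\lambda\theta(j-z)}\delta^{-\lambda z}W(R)\le N^{-2\lambda\theta j}N^zW(R).$$
The set $R$ has $2j-z$ elements and is the union of boundedly many pairs $(U,U')$. Hence, by (5.5),
$$\sum_{U\sim U'}W(U)W(U')\lesssim N^{-2\lambda\theta j}\sum_{z=0}^jN^zZ_{2j-z}\lesssim N^{-2\lambda\theta j}Z_{2j}.\tag{5.8}$$
Since $2\lambda\theta=\theta+3\kappa$, $\theta+\kappa\le1$ and $\kappa j\ge2r$, we have
$$2\lambda\theta j-(\theta+\kappa)(j+r)=2\kappa j-(\theta+\kappa)r\ge\kappa j.$$
Thus (5.7) and (5.8) imply (5.6).

Finally, put $j_s=2^sLr$ for $0\le s\le L$, so that $j_L=p-r$. Starting from the lower bound in (5.4) and applying (5.6) repeatedly, we get
$$Z_{j_s}\gtrsim N^{(1+s\kappa/2)j_s}\qquad(0\le s\le L).$$
For $s=L$ this gives $Z_{j_L}\gtrsim N^{2j_L}$. For large $N$, this contradicts the upper bound in (5.4). $\square$

Next we produce several shorter vectors at once. Put $F(t)=tK^t$.

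**Lemma 5.3.** *Let $t\ge1$ be an integer, let $N$ be large in terms of $\varepsilon$ and $t$, and let $N^{-2+\varepsilon}\le\rho\le1$. Let $V$ be a generic configuration of dimension $F(t)$ and of size between $3N/4$ and $N$, with at least $F(t)$ vectors of length at most $\rho$. Then some $V/T$ of dimension $t$ has at least $t$ vectors of length at most $\rho N^{-\kappa}$.*

**Proof.** Put $p_s=tK^{t-s}$. For $s=0,\dots,t$ we construct a projection $V_s$ of $V$ of dimension $p_s$, together with disjoint sets $Y_s,Y'_s$ of its indices, such that:

- $|Y_s|=p_s$, and the vectors of $V_s$ indexed by $Y_s$ have length at most $\rho$;
- $|Y'_s|=s$, and the vectors of $V_s$ indexed by $Y'_s$ have length at most $\rho N^{-\kappa}$.

For $s=0$, take $V_0=V$ and use the hypothesis.

Suppose that $s<t$. Delete the vectors indexed by $Y'_s$ from $V_s$. Only boundedly many indices have been removed so far, so at least $N/2$ remain. Lemma 5.2 with $r=p_{s+1}$ gives a set $S$ disjoint from $Y'_s$ and an index $i\in S$ with
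$$|S|\le p_s-p_{s+1},\qquad h_{V_s}(i,S)\le\rho N^{-\kappa}.$$
Choose $Y_{s+1}\subseteq Y_s\setminus S$ with $p_{s+1}$ elements, and put $Y'_{s+1}=Y'_s\cup\{i\}$. Enlarge $S\setminus\{i\}$ to a set $T_s$ of exactly $p_s-p_{s+1}$ indices of $V_s$ that avoids $Y_{s+1}\cup Y'_{s+1}$. Put $V_{s+1}=V_s/T_s$.

Projection does not increase lengths, and the new length of the vector with index $i$ is at most $h_{V_s}(i,S)$. Both conditions therefore hold for $s+1$. The configuration $V_t=V/(T_0\cup\dots\cup T_{t-1})$ has the required properties. $\square$

**Theorem 5.4.** *Let $0<\varepsilon<1$, let $m\ge1$ be an integer, and let $k_0(\varepsilon,m)$ be the result of applying $F$ to $2m$ a total of $L$ times. Fix $k\ge k_0(\varepsilon,m)$. The following statements hold for all sufficiently large $N$ and $n$.*

(i) *Every generic configuration of dimension $k$ and size $N$ contains $k-m$ vectors such that $2m$ further vectors lie within distance $N^{-2+\varepsilon}$ of their span.*

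(ii) *Every real matrix $A$ of size $n+k$ by $n$ with rows of length at most $1$ has a set $S$ of $n$ rows with*
$$\sigma_n(A_S)\le\dots\le\sigma_{n-m+1}(A_S)\le C_k\,n^{-5/2+\varepsilon}.$$
*In particular, $\tau_k(n)\le C_kn^{-5/2+\varepsilon}$.*

(iii) *Let $d=k-1$. Then $D_d(N)\le2N^{-2+\varepsilon}$. Moreover, any $N$ points in the unit ball of $\mathbb R^d$ include $d+m+1$ points within distance $2N^{-2+\varepsilon}$ of an affine subspace of codimension $m$.*

**Proof.** Define $t_L=2m$ and $t_s=F(t_{s+1})$ for $0\le s<L$, so that $t_0=k_0(\varepsilon,m)$. Put
$$\rho_s=\max\big(N^{-s\kappa},N^{-2+\varepsilon}\big).$$
Projecting along any $k-t_0$ vectors gives a generic configuration of dimension $t_0$. All its vectors have length at most $\rho_0=1$.

Suppose that we have reached dimension $t_s$ with at least $t_s$ vectors of length at most $\rho_s$. The size is at least $N-k\ge3N/4$. Lemma 5.3 gives a further projection of dimension $t_{s+1}$ with at least $t_{s+1}$ vectors of length at most $\rho_sN^{-\kappa}\le\rho_{s+1}$.

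Since $L\kappa\ge2$, after $L$ steps we have dimension $2m$ and $2m$ vectors of length at most $\rho_L=N^{-2+\varepsilon}$. Project along $m$ vectors other than these. In all, we have projected along $k-m$ vectors, and the length of a projected vector is its original distance to their span. This proves (i).

Statement (i) gives $k+m\ge k$ vectors within $N^{-2+\varepsilon}$ of a subspace of codimension $m$. Applying it to configurations of size $\lceil(n+k)/2\rceil$ and using Lemma 3.1, we obtain (ii).

For (iii), suppose first that every $d+1$ of the points are affinely independent. The configuration of Lemma 3.2 is then generic. By (i) and that lemma, $2m$ further points lie within $2N^{-2+\varepsilon}$ of the affine hull of some $k-m\le d$ of the points. This hull has dimension $d-m$, and $k+m=d+m+1$ points are involved, so both assertions hold for such sets.

If some $d+1$ points are affinely dependent, then the least distance in the definition of $D_d(N)$ is zero. The second assertion follows in this case by approximation and compactness. $\square$

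**Remark 5.5.** By (5.1), $k_0(\varepsilon,1)$ is at most a tower of twos of height $O(\varepsilon^{-2})$. The exponent $2$ is the limit of our argument. The gain in (5.6) requires $\lambda>1/2$, while the treatment of the common indices of $U$ and $U'$ requires $\delta^{-\lambda}\le N$.

**Remark 5.6.** Take $v_i=k^{-1/2}(1,t_i,\dots,t_i^{k-1})$ with $t_i=i/N$. Testing against the coefficient vector of $\prod_{l\in S\setminus\{i\}}(t-t_l)$ shows that $\delta(V)\gtrsim N^{-(k-1)}$. By (3.1), $\tau_k(n)\gtrsim n^{-(k-1/2)}$. Balan and Wang [1, Sec. 5] proposed this rate as an upper bound too. By (3.2) it fails for $k=3$, but Theorem 5.4 shows that the decay for large $k$ is strictly faster than for $k=3$. We expect the following weaker form of their proposal to hold, although we have not proved it.

**Conjecture 5.7.** *For every $\gamma>0$ there is a $k$ such that $\tau_k(n)=O(n^{-\gamma})$.*
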